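\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nrd}{\mathrm{NRD}}
\newcommand{\vcdim}{\mathrm{VCDim}}
\newcommand{\uidim}{\mathrm{UIDim}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}

\title{Removal Lemmas for Random Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample is drawn from a possibly infinite population by taking every subject independently with probability $p$. Afterwards, an adversary picks a set from a family $H$ of finite sets, trying to find one that the sample misrepresents. We show that, if $H$ has finite UI dimension, a bounded number of subjects is responsible for all the misrepresentation. Let $s$ be the order of the largest identity submatrix of the incidence matrix of $H$. With probability at least $1-\delta$, one can remove $O((s+\ln(1/\delta))/(p\eps^2))$ subjects so that what remains of every $h\in H$, large or small, has imbalance at most $\eps p|h|$. No subject is recolored or reweighted. If the removed subjects must be named before the sampling, then $O(s\ln(es/\delta)/(p\eps^2))$ of them suffice. For $p\leq 1/2$, small $\eps$ and a fixed small $\delta$, both bounds are optimal up to absolute constants, the first provided that $s\geq C\ln(1/(p\eps))$. The first bound also holds for sums of rank-one matrices in dimension $s$. Its proof combines a fixed-point argument with a low-dimensional rounding rule.
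\end{abstract}

\section{Introduction}
A random sample is usually drawn once and consulted many times, about groups that are chosen only after it has been seen. When there are many possible groups, some of them will be misrepresented. We ask how many subjects are to blame for this.

We use the model of Segal-Halevi and Hassidim \cite{SH}. The subjects of a finite or infinite population $O$ are independently colored red with probability $p$. We write $R$ for the set of red subjects and $T^R:=T\cap R$. The \emph{imbalance} of a finite set $T$ is $\big||T^R|-p|T|\big|$. A \emph{random-set} $T$ may depend on the coloring in any way, as long as it belongs to a fixed family $H$ of finite sets, called its support.

It is shown in \cite{SH} that, when $H$ has \emph{UI dimension} $d$, the imbalance of a large $T$ is below $d\sqrt{|T|\ln|T|}$ with high probability, however large the population is. A user of the sample would like the imbalance to be a small fraction of $p|T|$. In this respect there are two kinds of sets:
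\begin{itemize}
\item Sets that are large compared to the dimension. For these, a concentration inequality gives what is needed.
\item Smaller sets. For these the desired statement is false. With $p=1/2$, for instance, a singleton is always misrepresented, and among $s$ disjoint sets of size $\frac12\log_2 s$, one is likely to be entirely red.
\end{itemize}
Our goal is a guarantee for all sets at once, at the price of ignoring a few subjects.

\begin{definition}
Given the coloring, a set $X\subseteq O$ \textbf{$\eps$-balances} $H$ if
\begin{align*}
\big|\,|h^R\setminus X|-p\cdot|h\setminus X|\,\big|\leq \eps p|h| \qquad\text{for all } h\in H.
\end{align*}
\end{definition}

The number of subjects that must be ignored is governed by the following known parameter.

\begin{definition}
A \textbf{diagonal} of size $k$ in $H$ consists of sets $h_1,\dots,h_k\in H$ and subjects $o_1,\dots,o_k$ such that $o_i\in h_j$ if and only if $i=j$. The \textbf{non-redundancy} $\nrd(H)$ is the supremum of the sizes of the diagonals in $H$.
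\end{definition}

The non-redundancy is finite exactly when the UI dimension is finite (Lemma \ref{lem:basic}). Throughout, $p,\eps,\delta\in(0,1)$ unless stated otherwise, and ``w.p.\ $x$'' abbreviates ``with probability at least $x$''. The letters $C,c$ denote positive absolute constants, which may change from line to line. Our main result is the following.

\begin{theorem}[Removal after the coloring]\label{thm:after}
Let $H$ be a family of finite sets with $\nrd(H)\leq s$, where $s\geq1$ is an integer. W.p.\ $1-\delta$, the family $H$ is $\eps$-balanced by some set $X$ with
\begin{align*}
|X|\leq C\cdot\frac{s+\ln(1/\delta)}{p\eps^2}.
\end{align*}
\end{theorem}

The bound does not involve the size of the population, and it has no logarithmic factor in $s$, $p$ or $\eps$. A logarithm appears if $X$ must be chosen without looking at the coloring.

\begin{theorem}[Removal before the coloring]\label{thm:before}
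Let $H$ and $s$ be as above. For every $\lambda\geq1$ there is a deterministic set $X$ with $|X|\leq C\lambda s$, such that for all $p,\eps,\delta$ with
\begin{align*}
\lambda\geq C\cdot\frac{\ln(es/\delta)}{p\eps^2},
\end{align*}
the set $X$ $\eps$-balances $H$ w.p.\ $1-\delta$.
\end{theorem}

For a sub-population $Y$, write $H\cap Y:=\{h\cap Y: h\in H\}$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $p\leq 1/2$ and let $s\geq1$ be an integer.
\begin{enumerate}
\item[(a)] For every $H$ with $\nrd(H)\geq s$ there is a sub-population $Y$ such that, in every coloring, every set that $\eps$-balances $H\cap Y$ has at least $s$ subjects.
\item[(b)] If $\eps\leq c$ and $s\geq C\ln(1/(p\eps))$, there is a family with non-redundancy at most $s$ such that, in every coloring, every set that $\eps$-balances it has at least $cs/(p\eps^2)$ subjects.
\item[(c)] If $\eps\leq c$, $\delta\leq1/2$ and $s/\delta\geq C$, there is a family with non-redundancy $s$ such that every deterministic set that $\eps$-balances it w.p.\ $1-\delta$ has at least $cs\ln(s/\delta)/(p\eps^2)$ subjects.
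\end{enumerate}
\end{theorem}

Theorems \ref{thm:after} and \ref{thm:lower}(a) give a characterization. Fix $p\leq1/2$, $\eps$ and $\delta$. A bounded number of removals suffices in all sub-populations if and only if the UI dimension is finite. For \emph{every} such family, the best bound is $\nrd(H)$, up to a factor that depends only on $p,\eps,\delta$.

The application behind \cite{SH} is market research. Suppose that there are $g$ goods, whose prices are computed from the sample. Let $T$ be the set of buyers who value at least one good above its price. Its support has non-redundancy at most $g$ (Example \ref{exm:chains}). So with probability $0.99$, once $O(g/(p\eps^2))$ suitable buyers are counted individually, the sample estimates $|T|$ within a factor of $1\pm\eps$ at every price-vector. This includes prices at which hardly anyone buys.

Our proof of Theorem \ref{thm:after} uses the sets only through one estimate, which also holds for quadratic forms. This gives:

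\begin{theorem}[Removal for vectors]\label{thm:vectors}
Let $O$ be finite and let $v_i\in\R^n$ for $i\in O$. W.p.\ $1-\delta$, there is a set $X$ with $|X|\leq C(n+\ln(1/\delta))/(p\eps^2)$ such that, for all $w\in\R^n$:
\begin{align*}
\Big|\sum_{i\in R\setminus X}\ip{v_i}{w}^2-p\sum_{i\in O\setminus X}\ip{v_i}{w}^2\Big|\leq\eps p\sum_{i\in O}\ip{v_i}{w}^2 .
\end{align*}
\end{theorem}

These are existence results; we do not give an efficient algorithm for finding $X$. Earlier work is discussed in Section \ref{sec:related}.

\section{Non-redundancy and the UI dimension}
We need some notation. For a vector $x\in\R^O$ and a finite set $T$, let $x(T):=\sum_{i\in T}x_i$. Let $\xi_i:=1-p$ if $i$ is red and $\xi_i:=-p$ otherwise, so that the imbalance of $T$ is $|\xi(T)|$. The letter $\sigma$ denotes a vector of independent uniform signs. $H^\cup$ is the family of all finite unions of members of $H$, including the empty set.

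Recall from \cite{SH} that $\uidim(H)$ is the smallest integer $d\geq1$ such that, for all $Y$ and $j\geq1$, the family $H\cap Y$ has at most $(j+1)^{d-1}$ sets of size $j$. The following facts are known or elementary. Part (c) is due to F\"uredi and Tuza \cite{FT}.

\begin{lemma}\label{lem:basic}
Let $H$ be a family of finite sets with $\nrd(H)\leq s$.
\begin{enumerate}
\item[(a)] The families $H\cap Y$ and $H^\cup$ have non-redundancy at most $s$.
\item[(b)] The members of $H$ of size at most $j$ cover at most $sj$ subjects.
\item[(c)] For every integer $j\geq0$, $H$ has at most $\binom{j+s}{s}$ members of size at most $j$.
\end{enumerate}
Moreover, every family of finite sets satisfies $\uidim(H)\leq\nrd(H)+1$ and $\nrd(H)\leq 2^{\uidim(H)-1}$.
\end{lemma}
\begin{proof}
(a) A diagonal in $H\cap Y$ comes from a diagonal in $H$. In a diagonal of $H^\cup$, the $i$-th union can be replaced by one of its constituents that contains $o_i$.

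(b) Take finitely many such members, and a minimal subfamily with the same union. Each set in the subfamily has a private subject, so the subfamily forms a diagonal and has at most $s$ sets.

(c) Let $A_1,\dots,A_N$ be distinct such members, in non-decreasing order of size. Let $B_i$ be a minimal subset of $O\setminus A_i$ that meets $A_k$ for all $k>i$. By minimality, $B_i$ is the subject-set of a diagonal, so $|B_i|\leq s$. The skew Bollob\'as inequality \cite{Frankl} says that any sequence of disjoint pairs $(A_i,B_i)$ with $|A_i|\le j$, $|B_i|\le s$ and $B_i\cap A_k\neq\emptyset$ for $i<k$ has length at most $\binom{j+s}{s}$.

The first of the last two inequalities follows from (a), (c) and $\binom{j+s}{s}\leq(j+1)^s$. For the second, restrict $H$ to the subjects of a diagonal and count the singletons.
\end{proof}

\begin{example}\label{exm:chains}
Let $H_1,\dots,H_g$ be ordered by containment, and let $H$ consist of the unions $h_1\cup\dots\cup h_g$ with $h_l\in H_l$. Then $\nrd(H)\leq g$. Indeed, in a larger diagonal, two subjects would enter their sets through the same $H_l$, and then one of the two sets would contain both.\qed
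\end{example}

\begin{example}
The supports of the words of a linear code of dimension $n$ have non-redundancy at most $n$, since the words in a diagonal are linearly independent. This covers the cuts of any multigraph on $n$ vertices, where the subjects are the edges.\qed
\end{example}

It is convenient to normalize the UI dimension differently.

\begin{definition}
Let $D\geq1$. A family $G$ is \textbf{$D$-shallow} if, for every $Y$ and every real $j\geq0$, the family $G\cap Y$ has at most $e^D(1+j/D)^D$ sets of size at most $j$.
\end{definition}

\begin{lemma}\label{lem:shallow}
Let $s,v\geq1$ be integers. If $\nrd(G)\leq s$, then $G$ is $s$-shallow. If also $\vcdim(G)\leq v$, then $G$ is $(v\ln(es))$-shallow.
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:basic}(a,c) and $\binom{j+s}{s}\leq e^s(1+j/s)^s$. For the second, the sets to be counted live on $m\leq sj$ subjects. By Sauer's lemma, their number is at most $\binom{m+v}{v}\leq (es)^v(1+j/v)^v$. Finally, $(1+j/x)^x$ is non-decreasing in $x$.
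\end{proof}

\section{Additive Sampling Lemma}
As a baseline, we bound the imbalance without removing anyone. The bound has an additive term, which makes it useless for small sets. The proof is a standard combination of chaining and symmetrization.

\begin{lemma}[Additive Sampling Lemma]\label{lem:additive}
Let $G$ be a $D$-shallow family on a finite population, with $\emptyset\in G$. Let $r\geq0$.
\begin{enumerate}
\item[(a)] Let $\zeta$ be a vector of independent uniform signs, or of independent standard Gaussians, and let $\alpha>0$. Then:
\begin{align*}
\text{w.p. } 1-e^{-r}:\qquad \forall U\in G:\quad |\zeta(U)|\leq\alpha|U|+C(D+r)/\alpha .
\end{align*}
\item[(b)] For $0<\eps\leq1$:
\begin{align*}
\text{w.p. } 1-e^{-r}:\qquad \forall U\in G:\quad |\xi(U)|\leq\eps p|U|+C(D+r)/\eps .
\end{align*}
\end{enumerate}
Consequently, $\E\max_U(|\zeta(U)|-\alpha|U|)\leq CD/\alpha$ and $\E\max_U(|\xi(U)|-\eps p|U|)\leq CD/\eps$.
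\end{lemma}
\begin{proof}
(a) Suppose that $N$ members of $G$ have size at most $t$, and their pairwise symmetric differences have size at least $\gamma t$, where $0<\gamma\leq2$. Put each subject in $Y$ independently with probability $q:=\min(1,\ln(2N)/(\gamma t))$. A given one of the $N$ sets has the same intersection with $Y$ as another one with probability at most $1/2$. Its intersection with $Y$ has more than $4qt$ subjects with probability at most $1/4$. So for some $Y$, the family $G\cap Y$ has at least $N/4$ sets of size at most $4\ln(2N)/\gamma$. For $x:=\ln(2N)/D$, shallowness gives $x\leq4+\ln(1+4x/\gamma)$. Hence
\begin{align*}
\ln N\leq CD\ln(4/\gamma).
\end{align*}

View the members of size at most $t$ as indicator vectors in Euclidean space. Their diameter is at most $\sqrt{2t}$, and by the above their entropy integral is at most $C\sqrt{Dt}$. The tail form of Dudley's inequality \cite[Theorem 8.1.6]{Vershynin} gives:
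\begin{align*}
\text{w.p. } 1-e^{-r}:\qquad \max_{|U|\leq t}|\zeta(U)|\leq C_0\sqrt{t(D+r)} .
\end{align*}
Let $t_0:=8C_0^2(D+r)/\alpha^2$. For each $l\geq0$, apply this with $t_l:=2^lt_0$ and with $r+l+1$ in place of $r$. Note that $D+r+l+1\leq2^{l+1}(D+r)$. By the union bound, w.p.\ $1-e^{-r}$ we have $|\zeta(U)|\leq\alpha t_l/2$ for all $l$ and all $|U|\leq t_l$. Taking the smallest admissible $l$ gives $|\zeta(U)|\leq\alpha|U|+\alpha t_0/2$.

(b) Let $R'$ be an independent copy of $R$, and let $S:=R\triangle R'$. Given $S$, the values $\zeta_i:=1_R(i)-1_{R'}(i)$ for $i\in S$ are independent uniform signs. Put $\alpha:=\eps/3$ and
\begin{align*}
Q:=\max_{U\in G}\big(|\zeta(U\cap S)|-\alpha|U\cap S|\big).
\end{align*}
Given $R$, the mean of $\zeta(U\cap S)$ is $\xi(U)$, and the mean of $|U\cap S|$ is at most $|U^R|+p|U|\leq|\xi(U)|+2p|U|$. Therefore $\E[Q\mid R]\geq(1-\alpha)|\xi(U)|-2\alpha p|U|$, and so
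\begin{align*}
\forall U\in G:\qquad |\xi(U)|\leq\eps p|U|+\tfrac32\,\E[Q\mid R].
\end{align*}
By (a) for $G\cap S$, the variable $Q':=\alpha Q/C-D$ satisfies $\Pr[Q'>r]\leq e^{-r}$ for all $r\geq0$. Thus $\E e^{Q'/2}\leq2$. By Jensen's inequality, the same moment bound holds for $\E[Q'\mid R]$. By Markov's inequality, $\E[Q'\mid R]\leq2r+2\ln2$ w.p.\ $1-e^{-r}$. This proves (b).

The bounds on the expectations follow by integrating over $r$.
\end{proof}

\section{Removing subjects before the coloring}
Small sets can form a rich family. The next lemma shows that this richness is confined to a small part of the population. Outside that part, each unit of VC dimension requires $\lambda$ units of size.

\begin{lemma}[Dimension-Size Lemma]\label{lem:dimsize}
Let $H$ be a family of finite sets with $\emptyset\in H$ and $\nrd(H)\leq s$, where $s\ge1$. For every $\lambda\geq1$ there is a set $X$ with $|X|\leq C\lambda s$ such that, for all $t>0$:
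\begin{align*}
\vcdim\big(\{h\setminus X: h\in H,\ |h|\leq t\}\big)<t/\lambda .
\end{align*}
\end{lemma}
\begin{proof}
Call a finite nonempty set $A$ \emph{cheap} if it is shattered by the members of $H$ of size at most $\lambda|A|$. Let $A_1,\dots,A_k$ be pairwise-disjoint cheap sets, of total size $m$. We claim that $m\leq C\lambda s$.

Give the subjects random signs $\sigma$. For each $l$, choose $h_l\in H$ with $|h_l|\leq\lambda|A_l|$ such that $h_l\cap A_l$ is the set of positive subjects of $A_l$. Independently of $\sigma$, select each index $l$ independently with probability $\rho:=1/(4\lambda)$. Let $Y$ be the union of the selected $A_l$, and $U$ the union of the selected $h_l$.

$U$ contains all the positive subjects of $Y$. A negative subject of $U\cap Y$ lies in $h_l\cap A_{l'}$ for two different selected indices $l,l'$. Since $\sum_{l\neq l'}|h_l\cap A_{l'}|\leq\lambda m$,
\begin{align*}
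\E\,\sigma(U\cap Y)\geq\rho m/2-\rho^2\lambda m=\rho m/4 .
\end{align*}
On the other hand, $Y$ is independent of $\sigma$, and $H^\cup\cap Y$ is $s$-shallow. Lemma \ref{lem:additive} with $\alpha=1/8$ gives $\E\,\sigma(U\cap Y)\leq\rho m/8+Cs$. This proves the claim.

By the claim, there is a maximal collection of disjoint cheap sets, and its union $X$ has size at most $C\lambda s$. A nonempty set $A$ that is shattered by the family in the statement is disjoint from $X$. Hence it is not cheap, so $\lambda|A|<t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:before}]
Add $\emptyset$ to $H$ and take $X$ from Lemma \ref{lem:dimsize}. Let
\begin{align*}
G_l:=\{h\setminus X: h\in H,\ |h|\leq2^l\lambda\}.
\end{align*}
Each $G_l$ lives on finitely many subjects. The family $G_0$ contains $\emptyset$ and has VC dimension $0$, so $G_0=\{\emptyset\}$. This handles all sets of size at most $\lambda$.

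For $l\geq1$, the family $G_l$ is $(2^l\ln(es))$-shallow by Lemma \ref{lem:shallow}. Apply Lemma \ref{lem:additive}(b) to it, with $\eps/2$ and $r=l+\ln(1/\delta)$. The failure probabilities add up to less than $\delta$. If there is no failure, every $h\in H$ with $2^{l-1}\lambda<|h|\leq2^l\lambda$ satisfies
\begin{align*}
|\xi(h\setminus X)|\leq\frac{\eps p|h|}{2}+\frac{C2^l\ln(es/\delta)}{\eps}\leq\frac{\eps p|h|}{2}+\frac{2C\ln(es/\delta)}{\eps\lambda}\cdot|h| .
\end{align*}
By the assumption on $\lambda$, this is at most $\eps p|h|$.
\end{proof}

\begin{remark}\label{rem:count}
By Sauer's lemma and Lemma \ref{lem:basic}(b), the members of size at most $t$ have at most $(e+es\lambda)^{t/\lambda}$ different intersections with $O\setminus X$.
\end{remark}

\section{Removing subjects after the coloring}
Think of a game in which we choose $X$ and an adversary chooses a set $h$. It is not hard to answer any given \emph{mixture} of sets: we remove the subjects that the mixture covers heavily. However, the minimax theorem turns such answers only into a mixture of sets $X$, which amounts to reweighting the subjects. To get a single $X$, we design an answer that is \emph{stable}: a sufficiently small change in the adversary's mixture changes the fate of only a few subjects. A fixed-point theorem then takes the place of the minimax theorem.

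Besides Kakutani's fixed-point theorem, we use three known tools.
\begin{itemize}
\item \emph{Contraction.} Let $\psi_i$ be real functions and $\varphi_i$ be $\R^m$-valued functions of a parameter $\theta$, with $|\psi_i(\theta)-\psi_i(\theta')|\leq\|\varphi_i(\theta)-\varphi_i(\theta')\|_2$. Then \cite{Maurer}:
\begin{align*}
\E\sup_\theta\sum_i\sigma_i\psi_i(\theta)\leq\sqrt2\,\E\sup_\theta\sum_{i}\sum_{j\le m}\sigma_{ij}\varphi_{ij}(\theta).
\end{align*}
When $m=1$, the factor $\sqrt2$ can be dropped, and the same function of $\theta$ can be added inside both suprema \cite{MZ}.

\item \emph{Talagrand's inequality} \cite{Massart}. Let $\phi_i$ be independent random continuous functions on a compact set, with $|\phi_i|\leq B$ and $\sum_i\E\phi_i(\theta)^2\leq V$ for all $\theta$. Let $Q:=\sup_\theta|\sum_i(\phi_i(\theta)-\E\phi_i(\theta))|$. Then w.p.\ $1-e^{-r}$, $Q\leq2\E Q+C(\sqrt{Vr}+Br)$.

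\item \emph{The low-$M^*$ estimate} \cite[Theorem 9.4.2]{Vershynin}. Let $K$ be a compact set in Euclidean space, $g$ a standard Gaussian vector, and $k\geq1$ an integer. There is a linear map $\Pi$ into $\R^k$ such that any $u,u'\in K$ with $\Pi u=\Pi u'$ satisfy $\|u-u'\|_2\leq Ck^{-1/2}\,\E\max_{y\in K}\ip{g}{y}$.
\end{itemize}

\subsection{The Removal Lemma}
Let $O$ be finite, and let $F$ be a finite nonempty set of nonzero vectors in $[0,\infty)^O$. For example, $F$ may consist of indicator vectors of sets. Given $M>0$, define
\begin{align*}
Z&:=\conv\big(\{0\}\cup\{Mf/\|f\|_1: f\in F\}\big),
&
K&:=\conv\{\bar z: z\in Z\},
\end{align*}
where $\bar z_i:=z_i\wedge3$ and $\wedge$ denotes the minimum. Thus $Z$ is the set of the adversary's mixtures, and $K$ is generated by their truncations.

The hyperplanes $z_i=3$ cut $Z$ into finitely many polytopes, and the truncation is affine on each of them. So $K$ is a polytope. It contains $0$, and every $u\in K$ satisfies $u\in[0,3]^O$ and $\|u\|_1\leq M$.

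\begin{lemma}[Removal Lemma]\label{lem:removal}
Let $L:=\ln(e/\delta)$. Suppose that $W\geq\sqrt{pML}+L$ and
\begin{align}\label{eq:widths}
\sqrt p\cdot\E\max_{u\in K}\sum_i g_iu_i\leq W,
\qquad
\E\max_{u\in K}\sum_i\sigma_i\xi_iu_i\leq W,
\end{align}
where $g$ is standard Gaussian and $\sigma$ is independent of the coloring. Then w.p.\ $1-\delta$ there is a set $X$ with $|X|\leq3M$ such that
\begin{align*}
\forall f\in F:\qquad\Big|\sum_{i\notin X}\xi_if_i\Big|\leq C_1\frac{W}{M}\|f\|_1 ,
\end{align*}
where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
\textbf{Step 1: a low-dimensional summary of a mixture.}
Let $k:=\lceil W\rceil$. Since $W\geq1$, we have $k\leq2W$. Take the map $\Pi$ from the low-$M^*$ estimate for $K$. Triangulate the polytope $\Pi K\subseteq\R^k$, choose a preimage in $K$ for each vertex, and extend affinely on each simplex. This gives a continuous map $\Lambda:\Pi K\to K$ such that $\Pi\Lambda$ is the identity. For $z\in Z$, define its \emph{summary}
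\begin{align*}
\tilde z:=\Lambda(\Pi\bar z)\in K .
\end{align*}
The map $z\mapsto\tilde z$ is deterministic and continuous. Its image is covered by finitely many simplices of dimension at most $k$. Since $\Pi\tilde z=\Pi\bar z$, the first inequality in \eqref{eq:widths} gives
\begin{align}\label{eq:close}
p\,\|\tilde z-\bar z\|_2^2\leq CW^2/k\leq CW .
\end{align}

\textbf{Step 2: random thresholds.}
Give each subject a threshold $\tau_i$, uniform in $[1,2]$, independently of each other and of the coloring. The projection of a simplex of dimension at most $k$ on any $k+1$ coordinates has measure zero. Hence, almost surely,
\begin{align}\label{eq:ties}
\forall z\in Z:\qquad|\{i:\tilde z_i=\tau_i\}|\leq k .
\end{align}
Define $\ell_i(x,y):=(2|x-y|-|x-\tau_i|)_+$. This function bounds the damage of comparing $\tau_i$ with $y$ instead of with $x$:
\begin{align}\label{eq:between}
\text{if $\tau_i$ lies between $x$ and $y$, then}\quad\ell_i(x,y)\geq|x-\tau_i| .
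\end{align}
Integrating over $\tau_i$ gives $\E\,\ell_i(x,y)\leq4(x-y)^2$. We claim that w.p.\ $1-\delta$, for all $u,u'\in K$:
\begin{align}
\Big|\sum_i\xi_i\,(u_i\wedge\tau_i)\Big|&\leq CW,\label{eq:first}\\
\sum_i|\xi_i|\,\ell_i(u_i,u'_i)&\leq8p\|u-u'\|_2^2+CW.\label{eq:second}
\end{align}

The sum in \eqref{eq:first} has mean $0$. Since $\E|\xi_i|\leq2p$, the sum in \eqref{eq:second} has mean at most $8p\|u-u'\|_2^2$. Both sums have the form $\sum_i\phi_i(u_i,u'_i)$, where $\phi_i$ is determined by $(\xi_i,\tau_i)$, vanishes at $(0,0)$, and is $4|\xi_i|$-Lipschitz on the Euclidean plane. Let $Q$ be the largest absolute deviation of such a sum from its mean, over $K\times K$. By symmetrization and the fact that $0\in K$, followed by contraction,
\begin{align*}
\E Q\leq4\,\E\max_{u,u'\in K}\sum_i\sigma_i\phi_i(u_i,u'_i)\leq32\sqrt2\,\E\max_{u\in K}\sum_i\sigma_i\xi_iu_i\leq CW .
\end{align*}
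Moreover, $|\phi_i|\leq17$ and $\sum_i\E\phi_i^2\leq16p(\|u\|_2^2+\|u'\|_2^2)\leq96pM$. Talagrand's inequality with $r=L$ gives $Q\leq CW$ w.p.\ $1-\delta/2$. This proves the claim.

From now on, fix a coloring and thresholds that satisfy \eqref{eq:ties}, \eqref{eq:first} and \eqref{eq:second}. We show that the required $X$ exists for this coloring.

\textbf{Step 3: a stable answer to every mixture.}
The adversary may look for an excess of reds or for a shortage. So a \emph{move} is a pair of the form $(Mf/\|f\|_1,0)$ or $(0,Mf/\|f\|_1)$, with $f\in F$. Let $P\subseteq Z\times Z$ be the convex hull of the moves. For $\bz=(z^+,z^-)\in P$, let $\tilde z^\pm$ be the summaries of $z^\pm$, and put
\begin{align*}
(a_i,a'_i,\tilde a_i):=
\begin{cases}
(z^+_i,\,z^-_i,\,\tilde z^+_i)&\text{if $i$ is red,}\\
(z^-_i,\,z^+_i,\,\tilde z^-_i)&\text{otherwise.}
\end{cases}
\end{align*}
Then $\xi_i(z_i^+-z_i^-)=|\xi_i|(a_i-a'_i)$. Partition the population into removed, kept and borderline subjects:
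\begin{align*}
X(\bz)&:=\{i:\tilde a_i>\tau_i\ \text{ or }\ a_i>3\},\\
I(\bz)&:=\{i:\tilde a_i<\tau_i\ \text{ and }\ a_i<3\},\\
B(\bz)&:=O\setminus(X(\bz)\cup I(\bz)).
\end{align*}
Since $\tau_i\geq1$, $\|\tilde z^\pm\|_1\leq M$ and $\|z^+\|_1+\|z^-\|_1=M$, we have $|X(\bz)|\leq3M$. We claim that, for an absolute constant $C_1$ and all $\bz\in P$:
\begin{align}\label{eq:key}
\sum_{i\in I(\bz)}|\xi_i|(a_i-a'_i)+\sum_{i\in B(\bz)}|\xi_i|a_i\leq C_1W .
\end{align}

Write the left-hand side as $\sum_i|\xi_i|y_i$, where $y_i$ equals $a_i-a'_i$ on $I(\bz)$, equals $a_i$ on $B(\bz)$, and equals $0$ on $X(\bz)$. Let
\begin{align*}
m_i:=(a_i\wedge\tau_i)-(a'_i\wedge\tau_i),\qquad e_i:=\ell_i(a_i\wedge3,\ \tilde a_i).
\end{align*}
We always have $a_i-a'_i\leq m_i+(a_i-\tau_i)_+$ and $0\leq m_i+(\tau_i-a_i)_+$. Using these, we check that every subject satisfies
\begin{align}\label{eq:pointwise}
y_i\leq m_i+3e_i+3\cdot1[\tilde a_i=\tau_i].
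\end{align}
\begin{itemize}
\item Let $i\in I(\bz)$. If $a_i\leq\tau_i$, then $y_i\leq m_i$. Otherwise $\tilde a_i<\tau_i<a_i<3$, and \eqref{eq:between} gives $a_i-\tau_i\leq e_i$.
\item Let $i\in X(\bz)$. If $a_i\geq\tau_i$, then $y_i=0\leq m_i$. Otherwise $a_i<\tau_i<\tilde a_i$, and \eqref{eq:between} gives $\tau_i-a_i\leq e_i$.
\item Let $i\in B(\bz)$. Then $y_i-m_i\leq\max(a_i,\tau_i)\leq3$. Either $\tilde a_i=\tau_i$, or else $\tilde a_i<\tau_i$ and $a_i=3$. In the latter case \eqref{eq:between} gives $e_i\geq3-\tau_i\geq1$.
\end{itemize}
Multiply \eqref{eq:pointwise} by $|\xi_i|$ and sum over $i$. Since $\tau_i<3$, inequality \eqref{eq:first} gives
\begin{align*}
\sum_i|\xi_i|m_i=\sum_i\xi_i(\bar z_i^+\wedge\tau_i)-\sum_i\xi_i(\bar z_i^-\wedge\tau_i)\leq CW .
\end{align*}
By \eqref{eq:second} and \eqref{eq:close},
\begin{align*}
\sum_i|\xi_i|e_i\leq\sum_i|\xi_i|\,\ell_i(\bar z_i^+,\tilde z_i^+)+\sum_i|\xi_i|\,\ell_i(\bar z_i^-,\tilde z_i^-)\leq CW .
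\end{align*}
By \eqref{eq:ties}, at most $2k\leq4W$ subjects have $\tilde a_i=\tau_i$. This proves \eqref{eq:key}.

\textbf{Step 4: the fixed point.}
Suppose by contradiction that no set of size at most $3M$ satisfies the conclusion. Then for each such set $X$ there is a move $\bw_X=(w_X^+,w_X^-)$ with
\begin{align}\label{eq:violated}
\sum_{i\notin X}\xi_i\,(w^+_{X,i}-w^-_{X,i})>C_1W .
\end{align}
Let $\mathcal X(\bz)$ be the collection of sets $X$ such that $\bz$ is in the closure of $\{\bz'\in P:X(\bz')=X\}$. Define
\begin{align*}
\Gamma(\bz):=\conv\{\bw_X:X\in\mathcal X(\bz)\}\subseteq P.
\end{align*}
The values of $\Gamma$ are nonempty, compact and convex. There are only finitely many closures, so $\mathcal X(\bz')\subseteq\mathcal X(\bz)$ for all $\bz'$ near $\bz$. Hence $\Gamma$ has a closed graph. By Kakutani's theorem, there are a point $\bz\in P$ and a probability vector $\pi$ on $\mathcal X(\bz)$ with
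\begin{align*}
\bz=\sum_X\pi_X\bw_X .
\end{align*}

The sets $X(\bz)$ and $I(\bz)$ are defined by strict inequalities between continuous functions. So every $X\in\mathcal X(\bz)$ contains $X(\bz)$ and is disjoint from $I(\bz)$. Now average \eqref{eq:violated} according to $\pi$, and consider the contribution of each subject:
\begin{itemize}
\item A subject of $X(\bz)$ appears in none of the sums, and contributes $0$.
\item A subject of $I(\bz)$ appears in all of them, and contributes $\xi_i(z_i^+-z_i^-)=|\xi_i|(a_i-a'_i)$.
\item A subject of $B(\bz)$ contributes at most $\sum_X\pi_X\big(\xi_i(w^+_{X,i}-w^-_{X,i})\big)_+\leq|\xi_i|a_i$.
\end{itemize}
So the left-hand side of \eqref{eq:key} exceeds $C_1W$, a contradiction.
\end{proof}

\subsection{Mixtures as random unions}
It remains to verify \eqref{eq:widths}. Let $x$ be either the vector $(g_i)_i$ or the vector $(\sigma_i\xi_i)_i$. In both cases, the signs of the $x_i$ are independent and uniform given their absolute values. For $a,b\geq0$ we have $|a\wedge3-b\wedge3|\leq e^3|e^{-a}-e^{-b}|$. Hence, by contraction,
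\begin{align}\label{eq:exp}
\E\max_{u\in K}\ip{x}{u}=\E\max_{z\in Z}\ip{x}{\bar z}\leq e^3\,\E\max_{z\in Z}\sum_ix_i(1-e^{-z_i}).
\end{align}
This is useful because, for a set-family, the vector $1-e^{-z}$ is an average of unions.

\begin{lemma}[Random-Union Lemma]\label{lem:union}
Let $F$ consist of the indicator vectors of the nonempty members of $H$, where $\nrd(H)\leq s$. If $pM\geq s\geq1$, then both left-hand sides in \eqref{eq:widths} are at most $C\sqrt{spM}$.
\end{lemma}
\begin{proof}
Write $z\in Z$ as $\sum_h\mu_h1_h$ with $\mu_h\geq0$. Select each $h$ independently with probability $1-e^{-\mu_h}$. The union of the selected sets contains $i$ with probability exactly $1-e^{-z_i}$, and its expected size is at most $\|z\|_1\leq M$. So for every $\alpha>0$:
\begin{align}\label{eq:offset}
\sum_ix_i(1-e^{-z_i})\leq\alpha M+\max_{U\in H^\cup}\big(x(U)-\alpha|U|\big).
\end{align}
The family $H^\cup$ is $s$-shallow. For $x=g$, take $\alpha=\sqrt{s/M}$. By Lemma \ref{lem:additive}, the right-hand side of \eqref{eq:offset} has mean at most $C\sqrt{sM}$.

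For $x_i=\sigma_i\xi_i$, let $\beta:=\sqrt{s/(pM)}\leq1$. Apply Lemma \ref{lem:additive}(a), given $R$, to the restrictions of $H^\cup$ to $R$ and to $O\setminus R$. Apply part (b) to $H^\cup$ with $\eps=1$. We get nonnegative random variables $Q_1,Q_2,Q_3$, each of mean at most $Cs/\beta$, such that for all $U\in H^\cup$:
\begin{align*}
|\sigma(U^R)|\leq\beta|U^R|+Q_1,\qquad|\sigma(U\setminus R)|\leq\beta|U|+Q_2,\qquad|U^R|\leq2p|U|+Q_3 .
\end{align*}
Hence $x(U)\leq|\sigma(U^R)|+p|\sigma(U\setminus R)|\leq3\beta p|U|+Q_1+Q_2+Q_3$. With $\alpha=3\beta p$, the right-hand side of \eqref{eq:offset} has mean at most $3\beta pM+Cs/\beta\leq C\sqrt{spM}$.

In both cases, \eqref{eq:exp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:after}]
First let $O$ be finite. We may assume that $H$ has a nonempty member. Put $L:=\ln(e/\delta)$ and $M:=C_2(s+L)/(p\eps^2)$, with $C_2\geq1$ to be chosen. By Lemma \ref{lem:union}, the assumptions of the Removal Lemma hold with $W=C_3\sqrt{(s+L)pM}$, where $C_3$ does not depend on $C_2$. Then
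\begin{align*}
C_1\frac WM=\frac{C_1C_3}{\sqrt{C_2}}\,\eps p\leq\eps p
\end{align*}
for a sufficiently large $C_2$. So the set $X$ of the Removal Lemma $\eps$-balances $H$, and $|X|\leq3M$.

Now let $O$ be infinite. By Lemma \ref{lem:basic}(b), the members of size at most $t$ live on finitely many subjects. So w.p.\ $1-\delta$, they are $\eps$-balanced by a set of size at most $3M$. These events decrease with $t$, so w.p.\ $1-\delta$ they hold for all $t$. The sets of size at most $3M$ form a compact subset of $\{0,1\}^O$, and each $h\in H$ imposes a closed condition on $X$. Hence a single $X$ satisfies all the conditions.
\end{proof}

\begin{remark}
The error $\eps p|h|$ cannot be replaced by $\eps p|h\setminus X|$. Let $p\leq1/2$, and let $H$ consist of the finite prefixes of $\mathbb N$. For every finite $X$, some $h\setminus X$ is a singleton, and its imbalance is at least $p$.
\end{remark}

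\begin{proof}[Proof of Theorem \ref{thm:vectors}]
After passing to the span of the $v_i$ and changing the basis, we may assume that $\sum_iv_iv_i^\top$ is the identity. For each coloring and each set $X$, choose one $w$ that violates the required inequality, if there is one. Let $F$ be the finite set of the resulting vectors $(\ip{v_i}{w}^2)_i$. It suffices to satisfy the inequality for the members of $F$, and we may assume that $F\neq\emptyset$.

Every $z\in Z$ has the form $z_i=v_i^\top Av_i$, with $A$ positive semidefinite and of trace at most $M$. Let $w$ be a centered Gaussian vector with covariance $2A$. Then $\E\cos\ip{v_i}{w}=e^{-z_i}$ and $\E\|w\|_2^2\leq2M$. So, in place of \eqref{eq:offset}, we have
\begin{align*}
\sum_ix_i(1-e^{-z_i})\leq2\alpha M+\sup_{w\in\R^n}\Big(\sum_ix_i\big(1-\cos\ip{v_i}{w}\big)-\alpha\|w\|_2^2\Big).
\end{align*}
By contraction, the mean of the supremum is at most
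\begin{align*}
\E\sup_w\Big(\sum_ix_i\ip{v_i}{w}-\alpha\|w\|_2^2\Big)=\frac{\E\|\sum_ix_iv_i\|_2^2}{4\alpha}=\frac{n\nu}{4\alpha},
\end{align*}
where $\nu:=\E x_i^2$ is either $1$ or $p(1-p)$. Take $\alpha=\sqrt{n\nu/M}$. By \eqref{eq:exp}, both left-hand sides in \eqref{eq:widths} are at most $C\sqrt{npM}$. Now choose $M$ and $W$ as in the previous proof, with $n$ in place of $s$.
\end{proof}

\section{Families that need many removals}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Let $Y$ be the subject-set of a diagonal of size $s$. Then $H\cap Y$ contains all the singletons of $Y$. Each has imbalance at least $p>\eps p$, so all of $Y$ must be removed.

\medskip
(b) Let $\eps\leq1/61$ and $b:=\lfloor(61\eps)^{-2}\rfloor$. For an integer $k\geq1$, take a population of $n:=\lceil4kb/p\rceil$ subjects. Draw $N:=\lceil Cnk\,11^k\rceil$ independent uniform vectors from $\{-1,1\}^n$. Let $H$ consist of $O$ and of the sets of positive coordinates of these vectors.

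Half-spaces in $\R^n$ have VC dimension $n+1$. So by the $\eps$-net theorem \cite{BEHW}, w.p.\ $1/2$ the drawn vectors meet every half-space that contains at least a fraction $11^{-k}/2$ of the cube. For $r:=\lceil\log_2(2Nn)\rceil$, the probability that $H$ has a diagonal of size $r$ is at most $(Nn)^r2^{-r^2}\leq1/4$; note that $O$ belongs to no diagonal of size at least $2$. Fix an outcome that meets all these half-spaces and has no such diagonal. Then $\nrd(H)\leq C(k+\ln(1/(p\eps)))$. By the assumption on $s$, we can choose $k\geq cs$ so that $\nrd(H)\leq s$.

Fix any coloring, and suppose that $X$ $\eps$-balances $H$ and $|X|\leq n/2$. Let $x_i:=\xi_i$ outside $X$ and $x_i:=0$ on $X$. Since $|x(O)|\leq\eps pn$, there are at least $pn/4\geq kb$ red subjects outside $X$. Form $k$ disjoint blocks of $b$ such subjects.

By the Paley--Zygmund inequality, a sum of $b$ uniform signs is at least $\sqrt b/2$ with probability at least $3/32>1/11$. On the blocks $x_i=1-p\geq1/2$, and the contribution of all other subjects to $\ip{\sigma}{x}$ is symmetric. So the half-space $\ip{\sigma}{x}\geq k\sqrt b/4$ contains at least a fraction $11^{-k}/2$ of the cube. Hence it contains one of the drawn vectors. For the corresponding $h\in H$:
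\begin{align*}
\frac{k\sqrt b}{4}\leq2x(h)-x(O)\leq3\eps pn\leq15\eps kb\leq\frac{15}{61}k\sqrt b,
\end{align*}
a contradiction. Therefore $|X|>n/2\geq cs/(p\eps^2)$.

\medskip
(c) We use the reverse Chernoff bound of \cite{KY}. If $p,\eta\leq1/2$ and $\eta^2pm\geq3$, then a binomial variable with parameters $m,p$ is at least $(1+\eta)pm$ w.p.\ $\exp(-9\eta^2pm)$.

Let $H$ consist of $s$ disjoint sets of size $b:=\lfloor\ln(s/(8\delta))/(81p\eps^2)\rfloor$. Suppose that $X$ is deterministic and $|X|\leq sb/4$. Then at least $s/2$ of the sets retain between $b/2$ and $b$ subjects. Apply the bound to each of them with $\eta=3\eps$; its conditions hold when $\eps\leq1/6$ and $s/\delta$ is large. Independently of the others, each has imbalance greater than $\eps pb$ w.p.\ $\exp(-81\eps^2pb)\geq8\delta/s$. So $X$ succeeds with probability at most $(1-8\delta/s)^{s/2}\leq e^{-4\delta}<1-\delta$.
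\end{proof}

\section{Related Work}\label{sec:related}
\subsection{UI dimension and learning theory}
The model, the UI dimension and the aim of population-free bounds come from \cite{SH}. Diagonals were studied by Frankl and Pach \cite{FP} as disjointly representable sets. The term non-redundancy comes from constraint satisfaction \cite{BCK,BG}. In learning theory, the same quantity is the star number of Hanneke and Yang \cite{HY}, centered at the empty set.

It is observed in \cite{SH} that a finite UI dimension implies a finite VC dimension. Lemma \ref{lem:dimsize} is a size-sensitive refinement of this fact. We claim no novelty for the method of Lemma \ref{lem:additive}. Its packing argument is Dudley's, and symmetrization with an offset is used in a similar setting by Zhivotovskiy and Hanneke \cite{ZH}.

\subsection{Sampling and sparsification}
The idea of setting aside a deterministic set and sampling the rest goes back to Karger \cite{Karger} and Bencz\'ur and Karger \cite{BK} for graph cuts. Khanna, Putterman and Sudan \cite{KPS} extended it to linear codes.

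The closest work is that of Brakensiek and Guruswami \cite{BG}. They proved such a decomposition for arbitrary set-families, in terms of non-redundancy, losing factors polylogarithmic in the population size. They deduced weighted sparsifiers of size $O(\nrd(H)\ln^6|O|/\eps^2)$. Lovett, Meka and Wang \cite{LMW} improved this bound. We borrow from \cite{BG} the idea of taking a union of randomly chosen members.

Theorem \ref{thm:before} and Remark \ref{rem:count} belong to this line of work. What Theorem \ref{thm:before} adds is the optimal order, for general set-families. Theorem \ref{thm:after} is out of reach of any method that fixes $X$ in advance, by Theorem \ref{thm:lower}(c).

Sparsifiers without logarithmic factors are known for quadratic forms \cite{BSS}, for $\ell_1$ norms \cite{RR} and for binary linear codes \cite{BKMT}. There, the designer chooses the sample and gives its members real weights. In our setting the sample is given, and the only permitted action is to ignore a subject.

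\subsection{Regularization of random matrices}
Feige and Ofek \cite{FO} showed that a sparse random graph has a well-behaved spectrum once its high-degree vertices are removed. Le, Levina and Vershynin \cite{LLV} extended this to other regularizations, and Rebrova and Vershynin \cite{RV} proved a result of the same kind for matrices with i.i.d.\ entries. Theorems \ref{thm:after} and \ref{thm:vectors} establish this phenomenon for arbitrary set-families and vectors, where there are no vertices or rows to point at the culprits.

For vectors in isotropic position with norms at most $\eps$, random signs give spectral error of order $\eps\sqrt{\ln n}$ at most \cite{Rudelson}, and suitably chosen signs give $O(\eps)$ \cite{MSS}. Theorem \ref{thm:vectors} does not imply the latter result, since it removes vectors. On the other hand, it keeps the random signs and assumes nothing about the norms.

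Finally, the device of choosing thresholds that no point of a low-dimensional set matches in many coordinates appears in the work of Lindenstrauss and Weiss on mean dimension \cite{LW}.

\end{document}
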